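\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Or}{\mathbb{O}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title[A complexity trichotomy for global registration]{Global registration of a few point clouds in high dimension: a complexity trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A cloud of points in $\R^d$ is observed in $M$ overlapping patches, each in its own unknown rigid frame. One singular value decomposition gives the least-squares registration of two patches. No such formula has been found for three.

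We fix $M$ and the pattern in which the patches overlap, let $d$ be part of the input, and classify the worst-case complexity of the problem for every pattern. Call a pattern tree-like if the patches can be arranged in a tree so that those containing any one point form a subtree. If the pattern is tree-like and no point lies in three patches, then pairwise registration is optimal. For the other tree-like patterns, including generalized Procrustes analysis of three configurations, it is within a constant factor, and some smaller constant factor is NP-hard. For every remaining pattern, it is NP-hard to approximate the optimum within $2^{p(d)}$, for any polynomial $p$. The smallest such pattern has three patches.

We also show that deciding whether the patches fit together exactly, which is easy for $M\le3$, is complete for the existential theory of the reals when $M=4$. Finally, we prove unconditionally that three patches admit no closed-form solution by radicals in any dimension $d\ge2$. As $d$ grows, they admit none even if one may also diagonalize matrices of order $2^{cd}$, for an absolute constant $c>0$.
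\end{abstract}

\maketitle

\section{Introduction}

Registration is the task of assembling a point cloud from overlapping pieces, called \emph{patches}, whose coordinates are given in unrelated frames. In vision and sensor network localization the dimension is two or three. In multivariate statistics, where the task is known as Procrustes analysis \cite{Gower,tenBerge}, there are often only a few patches, and the dimension is the number of variables. We are concerned with the question of when a fixed number of patches can be registered efficiently. The correspondence between the points of different patches is assumed to be known.

\subsection{Two-patch Registration}
Given $x_1,\dots,x_N$ and $y_1,\dots,y_N$ in $\R^d$, one seeks an orthogonal matrix $O$ and a translation $t$ that minimize $\sum_k\|y_k-Ox_k-t\|^2$. The optimal translation matches the centroids. The optimal $O$ is a polar factor of the cross-covariance matrix, and is obtained from one singular value decomposition (SVD) \cite{Schonemann,Arun}. This works for all data, however noisy or degenerate they are.

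\subsection{Multi-patch Registration}
We use the formulation of Chaudhury, Khoo and Singer \cite{CKS}. There are $N$ points and $M$ patches. The \emph{membership graph} $\Gamma$ has an edge $(k,i)$ when point $k$ lies in patch $i$, and each edge carries a local coordinate $x_{k,i}\in\R^d$. The problem is to minimize
\begin{equation}\label{obj}
\phi=\sum_{(k,i)\in E(\Gamma)}\|x_k-O_ix_{k,i}-t_i\|^2
\end{equation}
over $x_k,t_i\in\R^d$ and $O_i\in\Or(d)$. We denote the minimum by $\OPT$. When every patch contains every point, this is the generalized Procrustes problem.

The starting point of \cite{CKS} is that no closed form is known for $M\ge3$. Its authors relax \eqref{obj} to a semidefinite program. They prove that the relaxation is stable under a rank condition, with a constant that depends on an eigenvalue of the so-called patch-stress matrix. Their motivating example has three patches that overlap in pairs, with overlaps too small for any two patches to be registered on their own.

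This leaves three basic questions. Does a closed form for three patches exist? If not, can three patches still be registered in polynomial time? And for which membership graphs can an efficient algorithm compete with the least-squares solution on all data, as the SVD does for two patches?

\subsection{Contributions}
If both $M$ and $d$ are fixed, then eliminating the $x_k$ and $t_i$ leaves a bounded number of variables, and quantifier elimination solves the problem in polynomial time. Our complexity results are therefore worst-case statements in which $M$ is fixed and $d$ is part of the input.

\begin{enumerate}
\item \textbf{Classification}: Theorem \ref{thm:main} places every overlap pattern in one of three classes. In the first, pairwise registration is optimal. In the second, it is within a constant factor, and there is no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$. In the third, it is NP-hard to come within $2^{p(d)}$ of the optimum, for any polynomial $p$. So, unless $\mathrm P=\mathrm{NP}$, some efficient algorithm has a bounded approximation ratio on a pattern if and only if pairwise registration along a tree has one.
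\smallskip

\item \textbf{Three Patches}: Generalized Procrustes analysis of three configurations is in the second class. Three patches that overlap in pairs are in the third. For the latter, unless $\mathrm P=\mathrm{NP}$, no efficient algorithm can guarantee a residual of order $\varepsilon^\theta$ at noise level $\varepsilon$, with $\theta>2/3$ and a constant polynomial in $d$ and $N$. This holds even under the rank condition of \cite{CKS} (Corollary \ref{cor:stab}).
\smallskip

\item \textbf{Exact Registration}: Deciding whether $\OPT=0$ is easy for three patches. For four patches it is complete for the existential theory of the reals, $\exists\R$ (Theorem \ref{thm:exact}).
\smallskip

\item \textbf{Closed Forms}: For each $d\ge2$ there is a rational three-patch instance whose solution cannot be expressed by radicals. In large dimension, it does not help to allow eigendecompositions and SVDs of matrices of order $2^{cd}$ (Theorem \ref{thm:closed}). These statements need no complexity assumption.
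\end{enumerate}

The main step is a construction that hides a fourth patch in the overlaps of three. Each point of the hidden patch is stored as a small difference between two large points that belong to different overlaps. The three patches determine all inner products among the shared points, but to different accuracies. At a suitable noise level, the ones that remain informative are those of a four-patch problem.

\subsection{Broader Context and Related Work}
Registration is known to be hard when $M$ grows. For $d=1$ it contains \texttt{MAX-CUT} \cite{CKS}. With two points per patch, deciding whether $\OPT=0$ is the graph realization problem, which is NP-hard \cite{Saxe} and, in the plane, $\exists\R$-complete \cite{Schaefer}. These reductions spend a patch on each vertex or edge of the input, and say nothing about bounded $M$.

On the positive side, semidefinite relaxations give approximation guarantees for the \emph{maximization} form of the Procrustes problem \cite{Nemirovski,BKS}. That objective differs from \eqref{obj} by an additive constant, so the guarantees do not transfer. For affinely rigid data, the relaxation of \cite{CKS} is tight below a noise threshold that depends on the instance \cite{SinghChaudhury}.

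The closest hardness result that we know is due to Shu \cite{Shu}. He shows that the unbalanced Procrustes problem, which has a single rectangular unknown of growing size, is NP-hard. That is a different problem, and, as he points out, his reduction does not give significant hardness of approximation. We are not aware of an earlier hardness theorem for \eqref{obj} with $M$ fixed.

Several of our tools are borrowed. Tree-like patterns are the acyclic schemes of database theory \cite{BFMY}. Atserias and Kolaitis \cite{AK} proved a dichotomy along the same boundary for the consistency of integer marginals, and we follow them in reducing to two families of minimal obstructions. Encoding an operator by a pair of subspaces is classical \cite{Halmos}. The use of Cayley expanders to control almost commuting matrices comes from the theory of quantum expanders \cite{Harrow}. Galois theory was used to rule out formulas for geometric optimization problems by Bajaj \cite{Bajaj}.

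\subsection{Notations}
We write $\|\cdot\|_F$, $\|\cdot\|_{\mathrm{sp}}$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. A group of points is identified with the matrix that has these points as columns. Our constructions have a size parameter $n$, and we put
\[
|X|=\|X\|_F/\sqrt n .
\]
The notation $X=Y+\cO(\beta)$ means that $|X-Y|\le C\beta$ for an absolute constant $C$. Such an estimate is preserved under multiplication by a matrix of bounded spectral norm. The constants $C,c>0$ may change from line to line, and $C_k$ depends only on $k$. Indices that range over $\{1,2,3\}$ are read modulo $3$.

\subsection{Organization}
Section \ref{sec:patterns} states the classification and proves its algorithmic part. Section \ref{sec:exact} treats four patches, and Section \ref{sec:three} passes from four patches to three. Section \ref{sec:general} completes the classification, and Section \ref{sec:closed} deals with closed forms. Open questions are collected in Section \ref{sec:disc}. Three auxiliary results are proved in Section \ref{sec:tech}.

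\section{Overlap Patterns and Sequential Registration}\label{sec:patterns}

\begin{definition}[Overlap pattern]
An overlap pattern is a nonempty family $\cH$ of subsets of $\{1,\dots,M\}$, each of size at least two. Its multiplicity $m$ is the largest size of a member. An instance has pattern $\cH$ if, for every point that lies in more than one patch, the set of patches containing it belongs to $\cH$. The pattern is tree-like if there is a tree on $\{1,\dots,M\}$ in which every member of $\cH$ induces a connected subgraph.
\end{definition}

The Procrustes pattern $\{\{1,2,3\}\}$ is tree-like. The \emph{triangle} $\{\{1,2\},\{2,3\},\{1,3\}\}$ is not.

By \emph{approximating $\OPT$ within $\rho$} we mean the following task: given an instance with rational coordinates and a rational $\tau>0$, distinguish $\OPT\le\tau$ from $\OPT>\rho\tau$. Any algorithm that finds a registration of cost at most $\rho\cdot\OPT$ performs this task.

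\begin{theorem}[Trichotomy]\label{thm:main}
Fix a pattern $\cH$ of multiplicity $m$, and let $d$ be part of the input.
\begin{itemize}
\item[(a)] If $\cH$ is tree-like and $m=2$, then $M-1$ SVDs give a minimizer of \eqref{obj}.
\item[(b)] If $\cH$ is tree-like and $m\ge3$, then $M-1$ SVDs give a registration of cost at most $\rho_m\cdot\OPT$, where
\[
\rho_m=\frac{m}{4\sin^2(\pi/2m)} .
\]
It is NP-hard to approximate $\OPT$ within $1+c/m$, where $c>0$ is an absolute constant.
\item[(c)] If $\cH$ is not tree-like, then for every polynomial $p$ it is NP-hard to approximate $\OPT$ within $2^{p(d)}$.
\end{itemize}
\end{theorem}

\subsection{The upper bounds}
The algorithm is the usual sequential one. Root a tree $T$ that witnesses that $\cH$ is tree-like. Moving away from the root, register each patch to its parent on their common points. Then let $x_k$ be the mean of the vectors $y_{k,i}=O_ix_{k,i}+t_i$ over the patches $i$ that contain $k$.

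Relative transforms can be chosen independently on the edges of a tree. Hence this procedure minimizes
\[
\phi_T=\sum_k\ \sum_{ij\in E(T_k)}\|y_{k,i}-y_{k,j}\|^2 ,
\]
where $T_k$ is the subtree of patches that contain $k$. The inner sum is the Laplacian form of $T_k$. The nonzero Laplacian eigenvalues of a connected graph on at most $m$ vertices lie between $4\sin^2(\pi/2m)$ and $m$ \cite{Fiedler}. So, for any transforms, with each $x_k$ at its optimal position,
\[
4\sin^2(\pi/2m)\,\phi\le\phi_T\le m\,\phi .
\]
A minimizer of $\phi_T$ therefore has $\phi\le\rho_m\cdot\OPT$. Since $\rho_2=1$, this proves (a) and the first half of (b).

\subsection{Removing the translations}
For the lower bounds it is convenient to work with the \emph{linear} problem, whose objective is
\begin{equation}\label{lin}
\psi(O_1,\dots,O_M)=\min_{x_1,\dots,x_N}\sum_{(k,i)\in E(\Gamma)}\|x_k-O_ix_{k,i}\|^2 .
\end{equation}
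A point that lies in exactly two patches $i$ and $j$ contributes $\frac12\|O_ix_{k,i}-O_jx_{k,j}\|^2$.

\begin{observation}[Symmetrization]\label{obs:sym}
For each point $k$, add a point $k'$ to the same patches, with $x_{k',i}=-x_{k,i}$. For fixed $O_1,\dots,O_M$, the minimum of \eqref{obj} for the new instance is $2\psi(O_1,\dots,O_M)$.
\end{observation}

Indeed, \eqref{obj} is convex in the remaining variables, and is invariant under the involution $(x_k,x_{k'},t_i)\mapsto(-x_{k'},-x_k,-t_i)$. So it has a minimizer with all $t_i=0$. For the same reason, points whose local coordinates are all zero can be added to the new instance at no cost. Our instances can thus be made to use every member of $\cH$.

\begin{observation}[From the triangle to Procrustes]\label{obs:gpa}
Take a linear instance with the triangle pattern, and let $m\ge3$. Add $m-3$ patches, put every point in every patch, and set all the new local coordinates to zero. The new objective is
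\[
\Big(1-\frac2m\Big)\sum_{(k,i)}\|x_{k,i}\|^2+\frac2m\,\psi(O_1,O_2,O_3).
\]
\end{observation}

This holds because $\|u\|^2+\|v\|^2-\frac1m\|u+v\|^2=(1-\frac2m)(\|u\|^2+\|v\|^2)+\frac1m\|u-v\|^2$.

We also record three facts about matrices (see Section \ref{pf:facts} for the proof).

\begin{lemma}\label{lem:facts}
\begin{itemize}
\item[(a)] For $X,Y\in\R^{r\times q}$, there is $J\in\Or(r)$ with $\|X-JY\|_F^2\le\sqrt q\,\|X^TX-Y^TY\|_F$.
\item[(b)] Split an orthogonal matrix $O$ into four blocks, with $O_{11}$ square. Then $O_{12}$ and $O_{21}$ have the same Frobenius norm $s$, and $O_{11}$ is within Frobenius distance $\min(s,s^2)$ of an orthogonal matrix.
\item[(c)] If $K$ is skew-symmetric, then $T(K)=(I+K)(I-K^2)^{-1/2}$ is orthogonal. Moreover, $\|T(K)-I\|_{\mathrm{sp}}\le\|K\|_{\mathrm{sp}}$ and $\|T(K)-I-K\|_F\le\|K\|_F^2$.
\end{itemize}
\end{lemma}

\section{Exact Registration}\label{sec:exact}

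\begin{theorem}[Exact registration]\label{thm:exact}
Let $d$ be part of the input. Deciding whether a rational instance has $\OPT=0$ takes polynomial time for $M\le3$, and is $\exists\R$-complete for $M=4$.
\end{theorem}

The first half is a special case of chordal distance matrix completion \cite{BJ}. If $M\le3$, any two shared points lie in a common patch. Hence $\OPT=0$ if and only if the patches agree on the distances between shared points, and these distances can be realized in $\R^d$. The last condition says that a rational Gram matrix is positive semidefinite and has rank at most $d$.

For the second half, we pass through a single matrix equation.

\begin{definition}[Block equation]
A block equation of size $n$ consists of a partition of $\{1,\dots,n\}$ into $b$ blocks, rational $n\times n$ matrices $\Phi,\Psi$ of spectral norm at most one, and a permutation matrix $S_0$ with $\Phi S_0\Psi=0$. Let $\Theta$ be the diagonal matrix that equals $1+v/b$ on the $v$-th block. The defect of $S\in\Or(n)$ is
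\[
\df(S)=|S\Theta-\Theta S|+|\Phi S\Psi| .
\]
A solution is an $S\in\Or(n)$ of defect zero, that is, a block-diagonal orthogonal matrix with $\Phi S\Psi=0$.
\end{definition}

The existence of $S_0$ is no restriction. We can always double the size by adding a block on which $\Phi$ and $\Psi$ vanish, and let $S_0$ exchange the two halves. The next two propositions are proved in Sections \ref{pf:gap} and \ref{pf:square}.

\begin{proposition}[Constant gap]\label{prop:gap}
There is an absolute constant $\delta>0$ such that it is NP-hard to distinguish block equations that have a solution from those with $\df(S)\ge\delta$ for all $S\in\Or(n)$.
\end{proposition}

\begin{proposition}[Quadratic systems]\label{prop:square}
Consider a system of rational linear equations in $1,u_1,\dots,u_\ell,u_1^2,\dots,u_\ell^2$, all of whose real solutions lie in $[-\frac12,\frac12]^\ell$. One can construct in polynomial time a block equation of size at most $C\ell$ that is solvable if and only if the system is. In every solution of the block equation, a designated entry equals $\pm u_1$ for some real solution $u$ of the system.
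\end{proposition}

\subsection{The four patches}
Given a block equation, define the following matrices, each with $3n$ rows:
\[
W_1=\begin{bmatrix}I\\0\\0\end{bmatrix},\
W_2=\begin{bmatrix}I\\\Theta\\0\end{bmatrix},\
W_3=\begin{bmatrix}\Psi\\0\\\Psi\end{bmatrix},\quad
A_1=\begin{bmatrix}-\Theta\\I\\\Theta\end{bmatrix},\
A_2=\begin{bmatrix}0&0\\I&0\\0&\Phi^T\end{bmatrix},\
A_3=\begin{bmatrix}0\\0\\I\end{bmatrix}.
\]
All have spectral norm at most $3$. Put $R_1=R_2=I_{3n}$ and $R_3=\diag(S_0,S_0,S_0)$. Direct multiplication shows that
\begin{equation}\label{orth}
A_j^TR_iW_i=0\qquad(i\ne j).
\end{equation}
We write $A_{j,i}=R_i^TA_j$.

The instance lives in $\R^{3n}$ and has six groups of points. For $i=1,2,3$, patches $i$ and $4$ share a group whose coordinates are $W_i$ in both. For $j=1,2,3$, patches $j-1$ and $j+1$ share a group whose coordinates in patch $i$ are $A_{j,i}$. The linear objective is
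\[
\psi_4(U_1,\dots,U_4)=\frac12\sum_{i=1}^3\|(U_i-U_4)W_i\|_F^2+\frac12\sum_{j=1}^3\|U_{j+1}A_{j,j+1}-U_{j-1}A_{j,j-1}\|_F^2 .
\]

\begin{lemma}[Four patches]\label{lem:four}
\begin{itemize}
\item[(a)] If the block equation is solvable, then $\min\psi_4=0$.
\item[(b)] If $\psi_4(U_1,\dots,U_4)\le\alpha^2n$, then there is $S\in\Or(n)$ with $\df(S)\le C\sqrt\alpha$ and
\[
S=-\Theta^{-1}A_1^TU_2^TU_1W_1+\cO(\sqrt\alpha).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $S$ be a solution and $V=\diag(S,S,S)$. Then $A_j^TVW_i=0$ for $i\ne j$. By \eqref{orth}, the matrices
\[
[W_i\ \ A_{i+1,i}\ \ A_{i-1,i}]\qquad\text{and}\qquad[W_i\ \ V^TA_{i+1}\ \ V^TA_{i-1}]
\]
have the same Gram matrix. So some $U_i\in\Or(3n)$ maps the first to the second. Take $U_4=I$.

(b) The claim is trivial for $\alpha>1$, so let $\alpha\le1$ and $\beta=\sqrt\alpha$. Put $B_j=U_{j+1}A_{j,j+1}$. Then $B_j=U_iR_i^TA_j+\cO(\alpha)$ for both indices $i\ne j$. For any $j$ and $l$ there is an $i$ different from both, and hence $B_j^TB_l=A_j^TA_l+\cO(\alpha)$. By Lemma \ref{lem:facts}(a), there is $J\in\Or(3n)$ with $B_j=JA_j+\cO(\beta)$ for all $j$. Let $V=J^TU_4$. Then
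\begin{equation}\label{AVW}
A_j^TVW_i=B_j^TU_iW_i+\cO(\beta)\qquad\text{for all }i,j.
\end{equation}
By \eqref{orth}, the right side is $\cO(\beta)$ when $i\ne j$. We read these six estimates in terms of the $n\times n$ blocks $V_{ab}$ of $V$.

For $i=1$ they give $V_{21},V_{31}=\cO(\beta)$. By Lemma \ref{lem:facts}(b), we get $V_{12},V_{13}=\cO(\beta)$, and $V_{11}=S+\cO(\beta)$ for some $S\in\Or(n)$.

For $(i,j)=(2,3)$ we get $V_{31}+V_{32}\Theta=\cO(\beta)$. Thus $V_{32}=\cO(\beta)$, and $V_{22}=S'+\cO(\beta)$ for some $S'\in\Or(n)$. The pair $(2,1)$ now gives $S'\Theta-\Theta S=\cO(\beta)$. Transpose this, and multiply by $S$ on the left and by $S'$ on the right, to obtain $S\Theta-\Theta S'=\cO(\beta)$. Subtracting,
\[
(S'-S)\Theta+\Theta(S'-S)=\cO(\beta).
\]
Since $\Theta$ is diagonal with entries at least one, $S'=S+\cO(\beta)$. Therefore $S\Theta-\Theta S=\cO(\beta)$.

For $i=3$, let $X,Y,Z$ be the three blocks of $VW_3$, so that $X=S\Psi+\cO(\beta)$. The estimate for $j=2$ gives $Y=\cO(\beta)$ and $\Phi Z=\cO(\beta)$. The one for $j=1$ then gives $X=Z+\cO(\beta)$. Hence $\Phi S\Psi=\cO(\beta)$.

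Finally, $A_1^TVW_1=-\Theta S+\cO(\beta)$ and $B_1=U_2A_1$. So the formula for $S$ is \eqref{AVW} with $i=j=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The condition $\OPT=0$ is an existential sentence over the reals. For hardness, we use the fact that it is $\exists\R$-complete to decide whether a family of rational polynomials of degree at most two has a common zero in the unit ball \cite{Schaefer}. Add a slack variable and an equation that puts the vector $z$ of all variables on the unit sphere. Take the quantities $z_a/4$ and $(z_a+z_b)/4$ as unknowns. By polarization, the system then has the form required in Proposition \ref{prop:square}. By Lemma \ref{lem:four} with $\alpha=0$, the resulting block equation is solvable if and only if $\min\psi_4=0$. Observation \ref{obs:sym} completes the proof.
\end{proof}

\section{Least-Squares Registration of Three Patches}\label{sec:three}

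We now remove patch $4$. Its only role was to fix the inner products between the groups $W_1,W_2,W_3$.

Let $d=6n$. We identify $\R^{3n}$ with the span of the first $3n$ coordinate vectors of $\R^d$, and pad $W_i$ and $A_{j,i}$ with zeros accordingly. Split the other coordinate vectors into three $d\times n$ matrices $E_1,E_2,E_3$. Fix $0<t\le1$.

The new instance has three groups of points. Group $j$ is shared by patches $j-1$ and $j+1$, and its coordinates in patch $i$ are
\begin{equation}\label{three}
Y_{j,i}=\big[\,E_{j-1}\quad E_{j+1}+tW_{j+1}\quad t^2A_{j,i}\,\big].
\end{equation}
This instance has the triangle pattern and $10n$ points of bounded norm. We denote its linear objective by $\psi_3$. Note that patch $i$ is the only one that contains both $E_i$ and $E_i+tW_i$.

\begin{proposition}[The hidden patch]\label{prop:three}
\begin{itemize}
\item[(a)] If the block equation is solvable, then there are $O_i$ and $x_k$ with $\|x_k-O_ix_{k,i}\|\le Ct^3$ for every $(k,i)\in E(\Gamma)$.
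\item[(b)] Suppose that $\psi_3(O_1,O_2,O_3)\le\eta^2n$, and put $\alpha=t+\eta/t^2$. Then there is $S\in\Or(n)$ with $\df(S)\le C\alpha^{1/4}$ and
\[
S=-\Theta^{-1}A_1^TO_2^TO_1W_1+\cO(\alpha^{1/4}).
\]
\end{itemize}
\end{proposition}

\begin{proof}
(a) Take $V$ and $U_1,U_2,U_3$ from the proof of Lemma \ref{lem:four}(a). They satisfy $U_iW_i=W_i$ and $U_iA_{j,i}=V^TA_j$. We place group $j$ at
\[
\big[\,E_{j-1}\quad E_{j+1}+tW_{j+1}\quad t^2V^TA_j\,\big].
\]
Fix $i$. The large points of patch $i$ are
\begin{equation}\label{large}
E_i,\qquad E_i+tW_i,\qquad E_{i+1},\qquad E_{i-1}+tW_{i-1}.
\end{equation}
The matrix $\diag(U_i,I)$ fixes the first three of these. We tilt it so that it fixes the fourth as well. Let $W'$ be the component of $W_{i-1}$ orthogonal to the range of $W_i$, and set
\[
K=t\,(W'E_{i-1}^T-E_{i-1}W'^T),\qquad O_i=T(K)\,\diag(U_i,I)\,T(K)^T .
\]
The matrix $K$ annihilates $E_i$, $E_{i+1}$ and $W_i$, so $T(K)$ fixes them. Also, $K^2$ preserves the range of $E_{i-1}$, so $T(K)$ maps this range onto that of $(I+K)E_{i-1}=E_{i-1}+tW'$. It follows that $O_i$ fixes $E_i$, $E_{i+1}$, $W_i$ and $E_{i-1}+tW'$, and hence all the points in \eqref{large}.

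By Lemma \ref{lem:facts}(c), $\|O_i-\diag(U_i,I)\|_{\mathrm{sp}}\le Ct$. So each of the small points $t^2A_{j,i}$ is mapped to within $Ct^3$ of its position.

(b) We may assume that $\alpha\le1$ and $O_1=I$. The large points give, for every $i$,
\begin{equation}\label{hinge}
O_iE_i=O_{i-1}E_i+\cO(\eta),\qquad O_i(E_i+tW_i)=O_{i+1}(E_i+tW_i)+\cO(\eta).
\end{equation}

We first recover the inner products of the hidden patch. Put $Z_i=O_iW_i$. By \eqref{hinge} for the index $i+1$,
\[
tZ_{i+1}=O_{i-1}(E_{i+1}+tW_{i+1})-O_iE_{i+1}+\cO(\eta).
\]
Multiply on the left by $(O_iE_i)^T$. In the first term we may replace $O_iE_i$ by $O_{i-1}E_i$. Since $E_i$ is orthogonal to $E_{i+1}$ and $W_{i+1}$, we get
\[
(O_iE_i)^T\,tZ_{i+1}=\cO(\eta).
\]
On the other hand, the second estimate in \eqref{hinge} gives
\[
\big(O_i(E_i+tW_i)\big)^T\,tZ_{i+1}=(E_i+tW_i)^T\,tW_{i+1}+\cO(\eta)=t^2W_i^TW_{i+1}+\cO(\eta).
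\]
Subtract, and divide by $t^2$. Together with $Z_i^TZ_i=W_i^TW_i$, this shows that
\begin{equation}\label{gram}
Z_i^TZ_l=W_i^TW_l+\cO(\alpha)\qquad\text{for all }i,l.
\end{equation}

Next we return to dimension $3n$. By \eqref{hinge}, the three transforms agree on each $E_l$ up to $\cO(\eta+t)$. As $O_1=I$, we have $O_iE_l=E_l+\cO(\alpha)$ for all $i,l$. By Lemma \ref{lem:facts}(b), there are $U_i\in\Or(3n)$ with
\[
O_i=\diag(U_i,I)+\cO(\alpha).
\]
So \eqref{gram} also holds with $U_iW_i$ in place of $Z_i$. By Lemma \ref{lem:facts}(a), there is $U_4\in\Or(3n)$ with $U_iW_i=U_4W_i+\cO(\sqrt\alpha)$ for $i=1,2,3$. The small points give $U_{j+1}A_{j,j+1}=U_{j-1}A_{j,j-1}+\cO(\alpha)$. Hence $\psi_4(U_1,\dots,U_4)\le C\alpha n$, and Lemma \ref{lem:four}(b) applies.
\end{proof}

If every $S$ has defect at least $\delta$, then part (b) bounds $t+\eta/t^2$ below by an absolute constant. So there are absolute rational constants $C_1,c_1,t_0>0$ such that, for all $t\le t_0$, the two cases of Proposition \ref{prop:gap} lead to
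\begin{equation}\label{gap}
\min\psi_3\le C_1t^6n\qquad\text{and}\qquad\min\psi_3\ge c_1t^4n,
\end{equation}
respectively. We are free to choose any rational $t\le t_0$ with polynomially many digits. This proves Theorem \ref{thm:main}(c) for the triangle.

The gap also limits the stability of efficient algorithms. In the bounded noise model of \cite{CKS}, each $x_{k,i}$ is within $\varepsilon$ of a clean measurement. The least-squares solution then has $\phi\le|E(\Gamma)|\,\varepsilon^2$, whatever the conditioning of the data.

\begin{corollary}[Limit on stability]\label{cor:stab}
Fix $\theta>2/3$ and a polynomial $p$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves $\phi^{1/2}\le p(d+N)\,\varepsilon^\theta$ on all three-patch measurements, with noise level $\varepsilon$, of point clouds in the unit ball. This remains true if the clean points common to any two patches are required to affinely span $\R^d$.
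\end{corollary}

\begin{proof}
Symmetrize \eqref{three}. In the solvable case, Proposition \ref{prop:three}(a) exhibits the data as measurements of a bounded cloud with $\varepsilon\le Ct^3$. Add to each overlap $2d$ points whose true positions are $\pm t^3$ times the coordinate vectors, and whose measurements are zero. The overlaps now span $\R^d$, we still have $\varepsilon\le Ct^3$, and $\OPT$ is unchanged. Rescale by a constant so that the cloud lies in the unit ball. Since $3\theta>2$, for a small enough inverse polynomial $t$ the promised cost is below the lower bound in \eqref{gap}. The algorithm would then distinguish the two cases.
\end{proof}

Spanning overlaps make the patch system laterated, so the rank condition of \cite{CKS} holds for these instances. The guarantee proved there is linear in $\varepsilon$, with a constant that depends on the conditioning. By the corollary, such a dependence is unavoidable for efficient algorithms even if one only asks for a small residual.

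\section{General Patterns}\label{sec:general}

We now finish the proof of Theorem \ref{thm:main}. By Observation \ref{obs:sym}, it suffices to construct linear instances.

\subsection{Tree-like patterns}
Let $m\ge3$, and fix a rational constant $t\le t_0$ with $C_1t^6\le c_1t^4/2$. Apply Observation \ref{obs:gpa} to \eqref{three}, using the patches of a member of $\cH$ of size $m$. The additive term is known and is at most $Cn$. The two cases in \eqref{gap} now differ by at least $c_1t^4n/m$. Their ratio thus exceeds $1+c/m$, which proves part (b).

\subsection{The obstructions}
A pattern is tree-like if and only if its intersection graph is chordal and every pairwise intersecting subfamily has a common element. This is the characterization of join trees in \cite{BFMY}, applied to the hypergraph that has vertex set $\cH$ and one edge for each patch. So a pattern that is not tree-like has members $H_1,\dots,H_k$ of one of two kinds.
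\begin{itemize}
\item \emph{A cycle}: $k\ge4$, and two of the sets meet exactly when they are cyclically consecutive.
\item \emph{A hollow simplex}: $k\ge3$, any $k-1$ of the sets have a common patch, and all $k$ have none.
\end{itemize}

We use $k$ groups of points $G_1,\dots,G_k$, where $G_a$ lies in the patches of $H_a$. Choose $k$ \emph{principal} patches. For a cycle, these contain the $k$ pairs of consecutive groups. For a hollow simplex, the $a$-th one contains every group except $G_a$.

The groups in any other patch all lie in one principal patch, and we copy their coordinates from there. This multiplies the optimum by a factor between $1$ and $M$. We may therefore ignore the other patches.

Let $r_3=(\min\psi_3)^{1/2}$. In each case we construct an instance of dimension at most $C_kn$ whose optimum $r_k^2$ satisfies
\begin{equation}\label{equiv}
r_k\le C_k(r_3+t^3)\qquad\text{and}\qquad r_3\le C_k(r_k+t^3).
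\end{equation}
For small $t$, \eqref{gap} then gives a gap of at least $t^{-2}/C_k$. Taking $t$ to be a small multiple of $2^{-p(d)}$ proves part (c). Below, $O_i$ and $X_j$ denote optimal transforms and group positions for \eqref{three}.

\subsection{Cycles}
Let $G_1,G_2$ be groups $1$ and $2$ of \eqref{three}, and let $G_3,\dots,G_k$ be copies of group $3$. The patches containing $(G_2,G_3)$, $(G_k,G_1)$ and $(G_1,G_2)$ receive the data of patches $1$, $2$ and $3$, respectively. For $3\le a<k$, the patch containing $(G_a,G_{a+1})$ gives both groups the coordinates $Y_{3,1}$.

Placing all the copies at $X_3$, and using $O_1$ on the new patches, gives $r_k^2\le2kr_3^2$. Conversely, in an optimal solution of the new instance, consecutive copies are within $2r_k$ of each other in Frobenius norm. Moving $G_k$ to the position of $G_3$ gives $r_3\le(2k+1)r_k$. This proves \eqref{equiv}.

\subsection{Hollow simplices}
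The case $k=3$ is the triangle. For $k\ge4$, we split group $3$ into $k-2$ large summands, so that a patch that misses one of them learns almost nothing about their sum.

Group $3$ has $3n$ points. Add $3n(k-3)$ coordinates, and split the new coordinate vectors into matrices $F_4,\dots,F_k$ with $3n$ columns each. Put $F_3=-(F_4+\dots+F_k)$. Let the integer $\Lambda$ bound the Frobenius norm of all the data in \eqref{three}, and let $L=\lceil\Lambda^2/t^3\rceil$. The coordinates are given in the following table, from which patch $i$ omits $G_i$.
\[
\begin{array}{c|cccc}
 & G_1 & G_2 & G_3 & G_b\ (b\ge4)\\ \hline
i=1,2 & Y_{1,i} & Y_{2,i} & Y_{3,i}+LF_3 & LF_b\\
i\ge3 & Y_{1,3} & Y_{2,3} & LF_3 & LF_b
\end{array}
\]

For the first inequality in \eqref{equiv}, place the groups at $X_1$, $X_2$, $X_3+LF_3$ and $LF_b$. On patch $i\le3$, use $\diag(O_i,I)$. On patch $i\ge4$, use
\[
T(K)\,\diag(O_3,I),\qquad K=(F_iX_3^T-X_3F_i^T)/L .
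\]
We have $(I+K)LF_3=X_3+LF_3$, and $KF_b=0$ for $b\ge4$ with $b\ne i$. Also $\|X_3\|_F\le\Lambda$, because $X_3$ is a mean of rotated data. By Lemma \ref{lem:facts}(c), the additional errors have norm at most $C_k\Lambda^2/L\le C_kt^3$.

For the second inequality, take an optimal solution $O_i',X_a'$ of the new instance with $O_1'=I$. Patch $1$ shows that $\|X_b'-LF_b\|_F\le r_k+\Lambda$ for all $b\ge3$. Each patch misses at most one of $G_3,\dots,G_k$, and $F_3+\dots+F_k=0$. Hence
\[
\|O_i'F_b-F_b\|_F\le C_k(r_k+\Lambda)/L\qquad\text{for all $i$ and all $b\ge3$}.
\]
By Lemma \ref{lem:facts}(b), each $O_i'$ is within $C_k(r_k+\Lambda)/L$ of a matrix $\diag(O_i'',I)$ with $O_i''\in\Or(6n)$. Register \eqref{three} using $O_1'',O_2'',O_3''$ and the projections of $X_1'$, $X_2'$ and $X_3'+\dots+X_k'$ onto $\R^{6n}$. The large summands cancel in patches $1$ and $2$. So the residual is at most
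\[
C_kr_k+C_k\Lambda(r_k+\Lambda)/L\le C_k(r_k+t^3).
\]
This proves \eqref{equiv}, and with it Theorem \ref{thm:main}.

\section{Closed-Form Solutions}\label{sec:closed}

Let $\mathbb F_D$ be the smallest subfield of $\mathbb C$ that is closed under radicals and under taking roots of polynomials of degree less than $D$. In particular, $\mathbb F_5$ is the field of numbers expressible by radicals. Starting from rational data, one can carry out within $\mathbb F_D$ any finite sequence of arithmetic operations, comparisons, radicals, eigendecompositions and SVDs, provided that the matrices have order less than $D$. The two-patch solution lies in $\mathbb F_{d+1}$.

\begin{theorem}[No closed form]\label{thm:closed}
The following hold both for the triangle pattern and for the Procrustes pattern $\{\{1,2,3\}\}$.
\begin{itemize}
\item[(a)] For every $d\ge2$, there is a rational instance such that, for every minimizer, $O_1^TO_2$ has an entry outside $\mathbb F_5$.
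\item[(b)] For every $k\ge3$, there is a rational instance of dimension $d\le Ck$ such that, for every minimizer, $O_1^TO_2$ has an entry outside $\mathbb F_{2^k}$.
\end{itemize}
\end{theorem}

By Observations \ref{obs:sym} and \ref{obs:gpa}, it suffices to give linear instances with the triangle pattern.

\begin{proof}[Proof of (a)]
First let $d=2$. Let $R$ be the rotation through the angle $\omega$ with $\cos\omega=3/5$ and $\sin\omega=4/5$. The pairs of patches $\{1,2\}$, $\{2,3\}$ and $\{3,1\}$ share $6$, $3$ and $2$ copies of the standard basis, respectively. In the last overlap, the coordinates in patch $1$ are multiplied by $R$. Minimizing $\psi$ amounts to maximizing
\[
6\,\Tr(O_1^TO_2)+3\,\Tr(O_2^TO_3)+2\,\Tr(O_3^TO_1R).
\]
If the determinants of the $O_i$ are not all equal, two of the traces vanish and the value is at most $12$. This is worse than taking all $O_i=I$. So, at a maximizer normalized by $O_1=I$, the three matrices are rotations, through angles $\omega_1,\omega_2,\omega_3$ with sum $\omega$ modulo $2\pi$. By stationarity, their sines are $\lambda,2\lambda,3\lambda$ for some $\lambda$.

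If four angles sum to $\pi$, their sines $a,b,c,s$ satisfy
\[
4(ab+cs)(ac+bs)(as+bc)=(-a+b+c+s)(a-b+c+s)(a+b-c+s)(a+b+c-s).
\]
For positive angles this is the circumradius formula for a cyclic quadrilateral, and it extends to all angles by analyticity. Apply it to $\omega_1,\omega_2,\omega_3,\pi-\omega$. We find that $x=5\lambda/2$ is a root of
\[
f(x)=36x^6+168x^5+196x^4-102x^3-175x^2+25 .
\]
Now
\[
f\equiv(x^3-2)^2\pmod 7,\qquad f\equiv-2(x-7)(x^5-x^4+9x^3+2x-5)\pmod{19}.
\]
The cubic is irreducible modulo $7$. The quintic has no root modulo $19$, and its discriminant is a nonzero square. Its Frobenius permutation is thus even and has no fixed point, so it is a $5$-cycle.

The two factorizations show that $f$ is irreducible over $\Q$ and that its Galois group contains a $5$-cycle. The group is therefore doubly transitive of degree six. It is not solvable, since a solvable primitive group has prime-power degree. Hence $\lambda\notin\mathbb F_5$.

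For $d>2$, add $q$ copies of the other $d-2$ coordinate vectors to each overlap. Take a minimizer with $O_1=I$. Let $\sigma$ be the total Frobenius norm of the off-diagonal blocks of $O_2$ and $O_3$ with respect to $\R^2\oplus\R^{d-2}$. The new points cost at least $cq\sigma^2$. Replace each $O_i$ by $\diag(U_i,I)$, where $U_i\in\Or(2)$ is given by Lemma \ref{lem:facts}(b). The new points then cost nothing. The leading $2\times2$ blocks of the matrices $O_i^TO_j$, which determine the cost of the old points, change by at most $C\sigma^2$. For large $q$ this forces $\sigma=0$, and the leading blocks solve the planar problem.
\end{proof}

\begin{proof}[Proof of (b)]
Let $D=2^k$. The polynomial $x^D-x-1$ has Galois group $\mathfrak S_D$ over $\Q$ \cite{Osada}. Consider the system
\[
u_{j+1}=8u_j^2\quad(1\le j\le k),\qquad u_{k+1}=u_1+\tfrac18 .
\]
Its real solutions are $u_j=\xi^{2^{j-1}}/8$, where $\xi$ is a real root of $x^D-x-1$. Such a root satisfies $\xi^D<3$, so Proposition \ref{prop:square} applies. Form the instance \eqref{three}, which has dimension at most $Ck$, and regard $t$ as a variable.

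\emph{Making the minimizer unique.} Up to a constant, $-\psi_3$ is a linear functional of the triple $(O_{j+1}^TO_{j-1})_j$, which ranges over a compact semialgebraic set. Its coefficients $\Xi(t)=(Y_{j,j+1}Y_{j,j-1}^T)_j$ are polynomials in $t$. The functionals with more than one maximizer are the points at which the support function of this set is not differentiable. They form a semialgebraic set of measure zero, so a nonzero polynomial $h$ vanishes on them.

Choose a rational triple $\Delta$ of $d\times d$ matrices with $h(\Xi(1)+\Delta)\ne0$. Add $d$ points to group $j$, with coordinates $t^3I$ in patch $j+1$ and $t^3\Delta_j^T$ in patch $j-1$. The coefficients become $\Xi(t)+t^6\Delta$. So the optimal triple is unique for all but finitely many $t$.

\emph{The limit.} The new points cost at most a constant times $t^6$. By Proposition \ref{prop:three}(a), the minimizer therefore satisfies the hypothesis of Proposition \ref{prop:three}(b) with $\alpha\to0$ as $t\to0$. Let $g(t)$ be the designated entry of $-\Theta^{-1}A_1^TO_2^TO_1W_1$ at the minimizer. It is a rational linear combination of the entries of $O_1^TO_2$.

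The function $g$ is bounded and semialgebraic over $\Q$. So it has a limit as $t\downarrow0$, and it satisfies $P(t,g(t))=0$ on some interval $(0,t_1)$, for an irreducible $P\in\Q[t,x]$. By compactness of $\Or(n)$, the limit is the designated entry of a solution of the block equation. It thus equals $\pm\xi/8$. This number is a root of $P(0,x)$, and $P(0,x)$ is not the zero polynomial.

\emph{The Galois group.} Let $\mathcal G$ be the Galois group of $P$ over $\Q(t)$. Choose a place of the splitting field above $t=0$. By Gauss's lemma, $P$ is a product of linear factors over the valuation ring, so $P(0,x)$ splits over the residue field. The Galois group of the residue field over $\Q$ is a quotient of the decomposition group. Hence $\mathfrak S_D$ is a subquotient of $\mathcal G$. By Hilbert's irreducibility theorem \cite[Chapter 3]{Serre}, the rationals $t$ for which $P(t,x)$ is irreducible with group $\mathcal G$ are dense in $\R$. Fix one in $(0,t_1)$.

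Every element of $\mathbb F_D$ lies in a finite Galois extension of $\Q$ whose composition factors are cyclic or are subquotients of $\mathfrak S_{D-1}$. This follows by induction, adjoining at each step the roots of all conjugates of the polynomial in question. The simple group $\mathfrak A_D$ is not a subquotient of any such factor, because it is not abelian and has order greater than $(D-1)!$. But it is a subquotient of $\mathcal G$. Hence $g(t)\notin\mathbb F_D$.
\end{proof}

\section{Discussion}\label{sec:disc}

The hard instances above have large dimension, and those behind the exponential factor have overlaps that are close to degenerate. They do not conflict with the success of semidefinite registration on well-conditioned data. Several questions remain.

\begin{enumerate}
\item \textbf{The Stability Exponent}. For three patches, all distances between shared points are measured. Classical scaling and Lemma \ref{lem:facts}(a) then give a residual of order $\varepsilon^{1/2}$, up to polynomial factors. Corollary \ref{cor:stab} excludes exponents above $2/3$. We do not know the best exponent that is attainable in polynomial time.

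\item \textbf{Exact Data}. Theorem \ref{thm:exact} finds the threshold in the number of patches, but does not classify the patterns. The triangle shows that the boundary differs from that of Theorem \ref{thm:main}.

\item \textbf{Completeness}. Deciding whether $\OPT\le\tau$ for three patches is NP-hard and belongs to $\exists\R$. Is it $\exists\R$-complete? Our passage from four patches to three is only approximate, and does not settle this.

\item \textbf{Sharper Constants}. For tree-like patterns, the factors $1+c/m$ and $\rho_m$ are far apart. It would be useful to know whether the best efficient ratio has to grow with $m$.
\end{enumerate}

\section{Technical proofs}\label{sec:tech}

\subsection{Proof of Lemma \ref{lem:facts}}\label{pf:facts}
(a) Let $P=X^TX$ and $Q=Y^TY$. By polar decomposition, $\|XY^T\|_*=\|P^{1/2}Q^{1/2}\|_*\ge\Tr(P^{1/2}Q^{1/2})$. Hence
\[
\min_{J\in\Or(r)}\|X-JY\|_F^2=\Tr P+\Tr Q-2\|XY^T\|_*\le\|P^{1/2}-Q^{1/2}\|_F^2 .
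\]
By the Powers--St{\o}rmer inequality \cite{PS}, the right side is at most $\|P-Q\|_*\le\sqrt q\,\|P-Q\|_F$.

(b) Let $\sigma_a\le1$ be the singular values of $O_{11}$. Both $\|O_{12}\|_F^2$ and $\|O_{21}\|_F^2$ equal $\sum_a(1-\sigma_a^2)$. The squared distance from $O_{11}$ to a polar factor is $\sum_a(1-\sigma_a)^2\le\sum_a(1-\sigma_a^2)^2\le\min(s^2,s^4)$.

(c) The matrix $K$ is normal. An eigenvalue $i\kappa$ of $K$ gives the eigenvalue $e^{i\arctan\kappa}$ of $T(K)$. This number has modulus one. It is within $|\kappa|$ of $1$, and within $\sqrt{1+\kappa^2}-1\le\kappa^2$ of $1+i\kappa$. \qed

\subsection{Proof of Proposition \ref{prop:gap}}\label{pf:gap}
We use two published results.
\begin{itemize}
\item \emph{Set splitting} \cite{Hastad}. Given a list of four-element sets, it is NP-hard to distinguish the case where some two-coloring of the elements leaves no set monochromatic from the case where every two-coloring leaves at least a tenth of the sets monochromatic.
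\item \emph{Expansion} (a consequence of Selberg's theorem, see \cite[Section 4.4]{Lubotzky}). For primes $p$, the Cayley graphs of $\mathrm{SL}_2(\mathbb Z/p)$ with respect to $g_1=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ and $g_2=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ have a uniform spectral gap. Equivalently, in any orthogonal representation of this group, every vector $v$ is within $C\max_a\|g_av-v\|$ of its average over the group.
\end{itemize}
We first express set splitting by five linear equations in one orthogonal matrix. We then merge these into a block equation.

\textbf{The five equations.} Suppose that there are $q$ sets. By repeating the list, we may assume that $q$ exceeds any given constant. Give each set six \emph{slots}. Four are labeled by its elements, and the other two receive labels that are used nowhere else. There are $\nu=6q$ slots. A set is not monochromatic exactly when its two extra signs can be chosen so that its six signs sum to zero.

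Let $\nu'$ be a power of two with $\nu\le\nu'<2\nu$. Choose a prime $p$ with $\nu'<p<2\nu'$, and put $k=p+1$ and $h=\nu k$. We define the following rational matrices, all of spectral norm at most one.
\begin{itemize}
\item $\Pi_1$ and $\Pi_2$ are the $k\times k$ permutation matrices by which $g_1$ and $g_2$ act on the projective line over $\mathbb Z/p$.
\item $\Sigma$ is the diagonal matrix on $\R^\nu\otimes\R^k$ whose $a$-th block is $\diag(w_a)$. Here $w_1,\dots,w_\nu$ are distinct rows of a Hadamard matrix of order $\nu'$, padded with zeros. Thus $\|w_a-w_{a'}\|^2=2\nu'\ge k$ for $a\ne a'$.
\item $H$ is a $\nu\times\nu$ matrix with one diagonal block for each label. For a label with $\mu$ slots, choose $j$ with $\mu\le4^j<4\mu$. The block is $2^{-j}$ times a $\mu\times\mu$ submatrix of a Hadamard matrix of order $4^j$. Its squared entries exceed $1/(4\mu)$.
\item $\Omega$ is the $\nu\times\nu$ permutation matrix that cycles the six slots of every set.
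\end{itemize}
The first four equations say that $X\in\Or(h)$ commutes with $I\otimes\Pi_1$, $I\otimes\Pi_2$, $\Sigma$ and $H\otimes I$. The fifth is
\[
\sum_{j=1}^6(\Omega^j\otimes I)\,X\,(\Omega^{-j}\otimes I)=0 .
\]
If all the sets can be split, then $X=\diag(s)\otimes I$ is a solution, where $s\in\{\pm1\}^\nu$ lists the signs of the slots.

Conversely, suppose that $X\in\Or(h)$ satisfies all five equations up to $\cO(\beta)$. The size $n$ will be a fixed multiple of $h$, so we may normalize by either. The action on the projective line is doubly transitive. So the average of $X$ under conjugation by the group has the form
\[
Y\otimes(I-\Pi_0)+Y'\otimes\Pi_0,
\]
where $\Pi_0$ is the projection onto the constant vectors. Both $Y$ and $Y'$ have spectral norm at most one, and $\Pi_0$ has rank one. By expansion,
\[
X=Y\otimes I+\cO(\gamma),\qquad\gamma=\beta+k^{-1/2}.
\]
Next,
\[
\|(Y\otimes I)\Sigma-\Sigma(Y\otimes I)\|_F^2=\sum_{a\ne a'}Y_{aa'}^2\|w_a-w_{a'}\|^2\ge k\sum_{a\ne a'}Y_{aa'}^2 .
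\]
So we may take $Y$ to be diagonal, at the price of another $\cO(\gamma)$. A nearest orthogonal matrix to $Y\otimes I$ is then of the form $\diag(s)\otimes I$ with $s\in\{\pm1\}^\nu$. Since $X$ is orthogonal, $X=\diag(s)\otimes I+\cO(\gamma)$.

The fourth equation now gives $\sum_{a,a'}H_{aa'}^2(s_a-s_{a'})^2\le C\gamma^2\nu$. Consider a label with $\mu$ slots, of which $\mu'\le\mu/2$ carry the minority sign. It contributes at least $8\mu'(\mu-\mu')/(4\mu)\ge\mu'$ to this sum. So coloring each label by its majority sign changes at most $C\gamma^2\nu$ slots.

By the fifth equation, at most $C\gamma^2\nu$ sets have six signs with a nonzero sum. The majority coloring therefore leaves at most $C\gamma^2q$ sets monochromatic. In the negative case of set splitting, this forces $\gamma\ge c$. As $k$ is large, it forces $\beta\ge c/2$.

\textbf{The block equation.} Each of the five equations has the form $\sum_{v=1}^6\Phi_{av}X\Psi_{va}=0$, with coefficients of spectral norm at most one, some of which are zero. Replace $X$ in the $v$-th term by a separate unknown $S_v\in\Or(h)$, and add the equations $S_v-S_1=0$ for $2\le v\le6$. We obtain ten equations
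\begin{equation}\label{ten}
\sum_{v=1}^6\Phi_{av}S_v\Psi_{va}=0\qquad(1\le a\le10).
\end{equation}
They say that the diagonal blocks of $\Phi\,\diag(S_1,\dots,S_6)\,\Psi$ vanish, where $\Phi=(\Phi_{av})$ and $\Psi=(\Psi_{va})$.

We absorb the other blocks by slack unknowns. For each ordered pair $a\ne a'$, add a diagonal block $S_{aa'}\in\Or(2h)$ to $S$. Extend $\Phi$ by columns that equal $6\,[I_h\ \ 0]$ in block row $a$ and vanish elsewhere. Extend $\Psi$ by rows that equal $[I_h\ \ 0]^T$ in block column $a'$ and vanish elsewhere. The diagonal blocks of $\Phi S\Psi$ are unchanged. Its $(a,a')$ block becomes
\[
\sum_{v=1}^6\Phi_{av}S_v\Psi_{va'}+6B,
\]
where $B$ is the leading $h\times h$ corner of $S_{aa'}$. Every $B$ with $\|B\|_{\mathrm{sp}}\le1$ is such a corner, namely of
\[
\begin{bmatrix}B&(I-BB^T)^{1/2}\\(I-B^TB)^{1/2}&-B^T\end{bmatrix}.
\]
Hence every solution of \eqref{ten} extends to a solution of $\Phi S\Psi=0$.

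Finally, divide $\Phi$ and $\Psi$ by an absolute constant, pad them with zeros to make them square, and double the size to obtain $S_0$. The result is a block equation with $97$ blocks and $n=372h$. It is solvable in the positive case.

Suppose that $\df(S)=\beta$. Distinct entries of $\Theta$ differ by at least $1/97$, so the off-diagonal blocks of $S$ are $\cO(\beta)$. By Lemma \ref{lem:facts}(b), $S$ is within $\cO(\beta)$ of a block-diagonal orthogonal matrix. The first six blocks of that matrix satisfy \eqref{ten} up to $\cO(\beta)$. So its first block satisfies the five equations up to $\cO(\beta)$. In the negative case, $\beta$ is therefore at least an absolute constant. \qed

\subsection{Proof of Proposition \ref{prop:square}}\label{pf:square}
For each unknown $u$, take two unit vectors in $\R^3$. Impose linear equations saying that they have the form
\[
\big(u,\ y-\tfrac14,\ w\big)\qquad\text{and}\qquad\big(0,\ y+\tfrac14,\ w\big).
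\]
Equality of their lengths is equivalent to $y=u^2$. Conversely, if $|u|\le\frac12$ and $y=u^2$, then a suitable $w$ exists. So the system is equivalent to a rational linear system in the coordinates of $2\ell$ unit vectors.

Make this system homogeneous by multiplying its constant terms by one more unknown $z_0\in\{\pm1\}$. The solutions with $z_0=-1$ are the negatives of those with $z_0=1$.

Now use one block of size $1$ and $2\ell$ blocks of size $3$. Let $\Psi$ have a single nonzero column, which is the sum of the first coordinate vectors of all the blocks. As $S$ ranges over the block-diagonal orthogonal matrices, the corresponding column of $S\Psi$ ranges over all choices of $z_0$ and the unit vectors. Let the rows of $\Phi$ be a maximal independent set of the homogeneous equations, padded with zero rows. Scale $\Phi$ and $\Psi$ by positive rationals so that their norms are at most one, and double the size to obtain $S_0$.

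The size is $2(6\ell+1)$. The designated entry is the leading entry of the block that carries $u_1$. \qed

\end{document}
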